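# On the Rank Minimization Problem Over a Type $\mathcal Z$ Linear Matrix Inequality with an Indefinite Constant Term

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimal rank of a positive semidefinite matrix $X$ satisfying $Q+M(X)\succeq 0$, where $M$ is a type $\mathcal Z$ map or its continuous-time counterpart. For type $\mathcal Z$ maps, Mesbahi and Papavassilopoulos showed that one semidefinite program solves this problem if $Q$ has no positive eigenvalue. We remove the restriction on $Q$. If the problem is feasible and $Q$ has $p$ positive eigenvalues, then at most $p+1$ semidefinite programs, solved exactly, produce a feasible matrix whose rank is at most $p+1$ times the minimum. For rational data the programs are constructed in polynomial time. For every fixed $p\ge 1$, approximating the minimum within any smaller constant factor is NP-hard. An application to functional observers is included.**

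***Index Terms*—Approximation algorithms, functional observers, linear matrix inequalities, noncommutative rank, rank minimization problem.**

## I. Introduction

The order of a controller or an estimator can often be expressed as the rank of a positive semidefinite matrix that satisfies a linear matrix inequality (LMI). A common way of making this rank small is to minimize the trace, which is a semidefinite program (SDP). For only a few classes of LMIs is anything known about how the resulting rank compares with the best one.

This paper concerns one such class. The MIN-RANK problem is

$$\min\ \operatorname{rank} X \tag{1}$$

$$\text{subject to: } Q+M(X)\succeq 0 \tag{2}$$

$$X\succeq 0 \tag{3}$$

where $Q$ is a symmetric $n\times n$ matrix and $M$ is a linear map on the symmetric $n\times n$ matrices. We write $\Gamma$ for the feasible set, $r^*$ for the minimal rank, and $p$ for the number of positive eigenvalues of $Q$, counted with multiplicity. Problems of this general kind include output feedback stabilization, which is NP-hard [1], [11], so some structure has to be assumed.

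Mesbahi and Papavassilopoulos [13] say that $M$ is of *type $\mathcal Z$* if $M(X)=X-\sum_i M_iXM_i'$. Their main result [13, Theorem II.2] is that, for such a map and for $Q\preceq 0$, a matrix of minimal trace in $\Gamma$ has minimal rank. Parrilo and Khatri [14] placed this result in the theory of cone-preserving maps and showed how the SDP can be replaced by linear algebra. Luo, Tao, and Xiu [12] obtained counterparts for continuous and discrete Lyapunov equations over symmetric cones. To our knowledge, this line of work gives no guarantee for (1)–(3) with a general indefinite $Q$. The recovery theorems of [15] rest on a restricted isometry property, which is a hypothesis of a different kind.

The sign condition is essential to the argument of [13], which shows that any two members of $\Gamma$ have a common lower bound in $\Gamma$. Take $M(X)=X$ and $Q=\operatorname{diag}(-1,1)$. All the matrices $xx'$ with $x=(\cosh t,\sinh t)'$ are feasible, and no two of them have a feasible common lower bound. In fact, we shall see that with a single positive eigenvalue, trace minimization can return rank at least $n-1$ when $r^*=1$.

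Several questions follow. What replaces the least element when $Q$ is indefinite? Can semidefinite programming still come within a factor of $r^*$ that does not depend on $n$? If so, what is the best factor?

We show that the best factor is $p+1$, in the following sense.

1) For a type $\mathcal Z$ map, or more generally a map of the form (4) below, and for every $Q$ such that $\Gamma$ is nonempty, at most $p+1$ SDPs yield a member of $\Gamma$ of rank at most $(p+1)r^*$ (Theorem II.5). No stability or strict feasibility is assumed. The case $p=0$ gives the theorem of [13].

2) For every fixed $p\ge1$, approximating $r^*$ within a constant factor smaller than $p+1$ is NP-hard, even for type $\mathcal Z$ maps (Theorem III.1).

As in [13], the exact solution of an SDP is regarded as one step. We make no claim about the bit complexity of that step.

The method combines several existing tools. The range of a feasible matrix turns out to be a dynamic cover in the sense of Wonham and Morse [16], but for several matrices at once. For one matrix, and without an inequality constraint, the related minimal degree problems are governed by controllability indices [4]. Here their role is taken by the minimizers of a parametric submodular function of subspaces, which are terms of a Harder–Narasimhan filtration. Such minimizers are known to be computable through noncommutative rank [5], [8]–[10]. We also use the short of a matrix to a subspace [2], which enters [13] through the work of Ando [3]. Our contributions are the link between these subspaces and the minimal elements of $\Gamma$, the resulting bound, and the matching hardness theorem.

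Section II-A locates the minimal elements of $\Gamma$, and Section II-B derives the algorithm. Section III proves the hardness result. Section IV treats an observer design problem, and Section V closes with some remarks.

The notation is as follows. All matrices are real. $T'$ is the transpose of $T$, $A\bullet B=\operatorname{tr}AB$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The Euclidean norm is $|\cdot|$, the coordinate vectors are $e_i$, and $\mathbf 1_\kappa$ is the vector of $\kappa$ ones.

## II. The MIN-RANK Problem with an Arbitrary Constant Term

It costs nothing to treat discrete and continuous time together.

*Definition II.1:* The map $M$ is of *extended type $\mathcal Z$* if it is given as

$$M(X)=M_0X+XM_0'-\sum_{i=1}^k M_iXM_i' \tag{4}$$

with $k\ge0$ and $M_0,\dots,M_k\in R^{n\times n}$.

The type $\mathcal Z$ maps correspond to $M_0=I/2$, and the Lyapunov maps to $k=0$. From (4),

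$$X\succeq0,\ Xy=0\quad\Rightarrow\quad y'M(X)y=-\sum_{i=1}^k y'M_iXM_i'y\le 0. \tag{5}$$

Throughout this section $M$ is of extended type $\mathcal Z$ and $\Gamma$ is nonempty.

A matrix $X\in\Gamma$ is *minimal* if no other $Y\in\Gamma$ satisfies $Y\preceq X$. Every $X\in\Gamma$ dominates a minimal element, namely any minimizer of the trace on the compact set $\{Y\in\Gamma: Y\preceq X\}$. Hence the rank $r^*$ is attained at a minimal element.

### A. Where Do the Minimal Elements of $\Gamma$ Lie?

We shall show that all minimal elements of small rank are supported on one small subspace.

*Definition II.2:* For a subspace $U\subseteq R^n$, let

$$\mathcal N(U):=\operatorname{range}Q+U+\sum_{i=0}^k M_iU,\qquad d(U):=\dim\mathcal N(U)-\dim U .$$

The integer $d(U)$, which lies between $0$ and $n$, is the *defect* of $U$.

Since $\mathcal N(U+V)=\mathcal N(U)+\mathcal N(V)$ and $\mathcal N(U\cap V)\subseteq\mathcal N(U)\cap\mathcal N(V)$, the defect is submodular:

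$$d(U+V)+d(U\cap V)\le d(U)+d(V). \tag{6}$$

Let $Q=Q_+-Q_-$ be the decomposition of $Q$ into its positive and negative parts. Put $\mathcal B:=\operatorname{range}Q_+$, so that $\dim\mathcal B=p$.

*Lemma II.1:* If $X\in\Gamma$ and $U=\operatorname{range}X$, then $\mathcal N(U)=U+\mathcal B$. In particular, $d(U)\le p$.

*Proof:* Clearly $U+\mathcal B\subseteq\mathcal N(U)$. Let $y\perp U+\mathcal B$, and put $S=Q+M(X)\succeq0$. By (5),

$$0\le y'Sy=-y'Q_-y-\sum_{i=1}^k y'M_iXM_i'y .$$

Thus $Qy=0$, $XM_i'y=0$ for $i\ge1$, and $Sy=0$. The last equation now reads $XM_0'y=0$. Hence $y\perp\mathcal N(U)$. □

*Lemma II.2:* Let $X$ be a minimal element of $\Gamma$, with range $U$. Then $d(U_1)\ge d(U)+1$ for every proper subspace $U_1$ of $U$.

*Proof:* Put $\mathcal S=\mathcal N(U_1)$. By Lemma II.1, $\mathcal B\subseteq\mathcal S\subseteq U+\mathcal B$, and so $\mathcal S+U=\mathcal N(U)$. It follows that $\dim\mathcal S-\dim(\mathcal S\cap U)=d(U)$, that is,

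$$d(U_1)=d(U)+\dim(\mathcal S\cap U)-\dim U_1 .$$

Since $U_1\subseteq\mathcal S\cap U$, the assertion can fail only if $\mathcal S\cap U=U_1$. Suppose that this is so.

Let $\Pi$ be the orthogonal projector onto $\{u\in U: X^{1/2}u\in U_1\}$, and define

$$X_1=X^{1/2}\Pi X^{1/2},\qquad X_2=X-X_1 .$$

The matrix $X_1$ is the short of $X$ to $U_1$. Both matrices are positive semidefinite. The range of $X_1$ is $U_1$, and the range of $X_2$ is a complement of $U_1$ in $U$. Therefore $\operatorname{range}X_2\cap\mathcal S=\{0\}$, or equivalently,

$$\ker X_2+\mathcal S^\perp=R^n. \tag{7}$$

The symmetric matrix $S_1=Q+M(X_1)$ has its range in $\mathcal S$, so it annihilates $\mathcal S^\perp$. Given $v\in R^n$, use (7) to choose $y\in\ker X_2$ with $v-y\in\mathcal S^\perp$. Applying (5) to $X_2$ gives

$$v'S_1v=y'S_1y=y'(Q+M(X))y-y'M(X_2)y\ge0 .$$

Thus $X_1\in\Gamma$. As $X_1\preceq X$ and $X_1\ne X$, this contradicts the minimality of $X$. □

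For $s=1,\dots,n$, define

$$s^+:=s+\frac1{n+1},\qquad g_s(U):=s^+d(U)+\dim U. \tag{8}$$

By (6), each $g_s$ is submodular. The next lemma is our substitute for the least element.

*Lemma II.3:* Let $1\le s\le n$.

1) The function $g_s$ has exactly one minimizer $V_s$ among the subspaces of $R^n$. If $d(V_s)=d(V_t)$, then $V_s=V_t$.

2) If $X$ is a minimal element of $\Gamma$ of rank at most $s$, then $\operatorname{range}X\subseteq V_s$ and $d(V_s)\le p$.

3) If $d(V_s)\le p$, then $\dim V_s\le r^*+(p-d(V_s))s$.

*Proof:* 1) A minimizer exists because $g_s$ takes finitely many values. If $U$ and $V$ are minimizers, then $s^+(d(U)-d(V))$ is an integer. Since $|d(U)-d(V)|\le n$, the defects agree, and hence so do the dimensions. By submodularity $U+V$ is also a minimizer, so $U=V$. Now suppose that $d(V_s)=d(V_t)$ and, say, $\dim V_t\le\dim V_s$. Then $g_s(V_t)\le g_s(V_s)$, and so $V_t=V_s$.

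2) Let $U=\operatorname{range}X$, and suppose that $U\not\subseteq V_s$. Lemma II.2 and $\dim U<s^+$ give

$$g_s(U\cap V_s)\ge s^+(d(U)+1)>g_s(U).$$

By submodularity $g_s(U+V_s)<g_s(V_s)$, which is impossible. Hence $U\subseteq V_s$. From $g_s(V_s)\le g_s(U)$ and $\dim V_s\ge\dim U$ we get $d(V_s)\le d(U)\le p$.

3) Compare $V_s$ with the range of a feasible matrix of rank $r^*$. By Lemma II.1, $g_s(V_s)\le s^+p+r^*$, and therefore

$$\dim V_s\le r^*+(p-d(V_s))s+\frac{p-d(V_s)}{n+1}.$$

The last term is less than one, and all the others are integers. □

### B. Finding a Matrix of Nearly Minimal Rank

For a linear space $\mathcal K$ of matrices and a subspace $W$, let $\mathcal KW$ be the span of the vectors $Kw$ with $K\in\mathcal K$ and $w\in W$. We use the following theorem of Ivanyos, Qiao, and Subrahmanyam [9, Theorem 1.5]. Given a rational basis of a space $\mathcal K$ of $N\times N$ matrices, a deterministic polynomial-time algorithm finds

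- an integer $\rho$;
- a rational subspace $W$ with $\dim W-\dim\mathcal KW\ge N-\rho$;
- for some $h\ge1$, a matrix of rank $h\rho$ in $\mathcal K\otimes R^{h\times h}$.

For every real subspace $W_1$, this last matrix maps $W_1\otimes R^h$ into $\mathcal KW_1\otimes R^h$. Its nullity is $h(N-\rho)$, so $\dim W_1-\dim\mathcal KW_1\le N-\rho$. Thus $W$ maximizes $\dim W-\dim \mathcal KW$ over all real subspaces.

The reduction in the next lemma is standard (see [8], [10]), and we include it for completeness.

*Lemma II.4:* For rational $Q,M_0,\dots,M_k$, bases of $V_1,\dots,V_n$ can be computed in deterministic polynomial time.

*Proof:* Let $E$ be the orthogonal projector onto $\ker Q$, which is rational, and let $\mathcal L$ be the span of $E,EM_0,\dots,EM_k$. Then $\dim\mathcal N(U)=\operatorname{rank}Q+\dim\mathcal LU$. Put $a=(n+1)s+1$ and $b=a-(n+1)\ge1$. Minimizing $g_s$ is the same as maximizing

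$$f(U):=b\dim U-a\dim\mathcal LU .$$

Let $\mathcal K$ be spanned by the matrices $K\otimes Y$, where $K\in\mathcal L$ and $Y$ is an $a\times a$ matrix whose last $a-b$ columns vanish. Regard the elements of $R^n\otimes R^a$ as $a$-tuples of vectors in $R^n$. For a subspace $W$ of such tuples, let $U_W$ be the span of the first $b$ entries of all its members. Then $\mathcal KW=\mathcal LU_W\otimes R^a$, and so

$$\dim W-\dim\mathcal KW\le n(a-b)+f(U_W).$$

Equality holds for $W=U^b\times(R^n)^{a-b}$, for any $U$. Hence, if $W$ maximizes the left side, then $U_W$ maximizes $f$ and equals $V_s$. The matrices in $\mathcal K$ have order $O(n^3)$, so the algorithm of [9] finds such a $W$ in polynomial time. □

If $Q\succeq 0$, then $X=0$ solves the MIN-RANK problem. Otherwise, consider the SDPs

$$\min\ I\bullet X\quad\text{subject to: } X\in\Gamma,\quad\operatorname{range}X\subseteq V_s, \tag{9}$$

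in which the last constraint is linear. We can now state the main result.

*Theorem II.5:* Let $M$ be of extended type $\mathcal Z$, let $Q\not\succeq0$ have $p$ positive eigenvalues, and let $\Gamma$ be nonempty. There is a smallest index $s$ such that $d(V_s)\le p$ and (9) is feasible. It satisfies $s\le r^*$, and every feasible point $X$ of (9) for this index satisfies

$$\operatorname{rank}X\le r^*+(p-d(V_s))\,s\le(p+1)\,r^*. \tag{10}$$

Finding $s$ and $X$ requires at most $p+1$ SDPs. For rational data, these are constructed in polynomial time.

*Proof:* Here $1\le r^*\le n$. Apply Lemma II.3, part 2, to a minimal element of rank $r^*$. It shows that the index $r^*$ meets both conditions, so $s$ exists and $s\le r^*$. Since $\operatorname{rank}X\le\dim V_s$, part 3 gives (10). By part 1, the list $V_1,\dots,V_n$ contains at most $p+1$ distinct subspaces of defect at most $p$, and only these have to be tested. They are computed by Lemma II.4. □

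Suppose that $p=0$. Lemma II.3 with $s=n$ then shows that every minimal element of $\Gamma$ has rank $r^*$. A minimizer of the trace is a minimal element, so we recover [13, Theorem II.2]. The procedure can also be exact when $Q$ is indefinite.

*Corollary II.6:* In Theorem II.5, the matrix $X$ has minimal rank if $d(V_s)=p$. This is always so if $p=1$ and $2r^*<n_0$, where $n_0$ is the dimension of the smallest subspace that contains $\operatorname{range}Q$ and is invariant under $M_0,\dots,M_k$.

*Proof:* The first assertion follows from (10). If $p=1$ and $d(V_s)=0$, then $V_s$ is invariant and contains $\operatorname{range}Q$. In that case $n_0\le\dim V_s\le r^*+s\le 2r^*$. □

The following example shows that the range constraint in (9) cannot be omitted. Let $n\ge3$, $Q=\operatorname{diag}(-1,1,0,\dots,0)$, and $w=n^{-1}(1,-5/3,0,\dots,0)'$. Take the type $\mathcal Z$ map with $M_i=e_{i+2}w'$ for $1\le i\le n-2$. Then (2) reads

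$$X\succeq\operatorname{diag}(1,-1,\omega,\dots,\omega),\qquad\omega=w'Xw .$$

The matrix $xx'$ with $x=(5/4,3/4,0,\dots,0)'$ is feasible, so $r^*=1$.

If a feasible $X$ has $\omega=0$, its leading $2\times2$ block is $t$ times that of $xx'$ for some $t$. The leading $2\times 2$ minor of $Q+M(X)$ is then $t-1$, so $t\ge1$ and $\operatorname{tr}X\ge17/8$. On the other hand, $\operatorname{diag}(1,0,n^{-2},\dots,n^{-2})$ is feasible and has trace less than two. Every minimizer of the trace over $\Gamma$ therefore has $\omega>0$, and so has rank at least $n-1$. Since $n_0=n$, Corollary II.6 shows that our procedure returns rank one.

## III. Can the Factor $p+1$ Be Reduced?

In this section we show that the factor in (10) is a feature of the problem itself.

*Theorem III.1:* Fix an integer $p\ge1$ and $\epsilon\in(0,1)$. Consider feasible MIN-RANK problems with rational data in which $M$ is of type $\mathcal Z$ and $Q$ has exactly $p$ positive eigenvalues and one negative eigenvalue. Given such a problem and a positive integer $r$, it is NP-hard to distinguish the case $r^*\le r$ from the case $r^*\ge(p+1-\epsilon)r$.

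The number $k$ of terms in $M$ is part of the input. The theorem implies that a procedure like that of Section II with a smaller constant factor would decide every problem in NP in polynomial time, given the solutions of polynomially many SDPs.

### A. Imposing Side Constraints

We first show that any number of constraints $W_j\bullet X\le1$ with $W_j\succeq0$ can be built into a type $\mathcal Z$ inequality without increasing $p$.

The data are rational and consist of

- $A\in R^{\nu\times\nu}$, $B\in R^{\nu\times p}$, and $c\in R^\nu$, where $[B\ c]$ has full column rank and the pair $(A,[B\ c])$ is controllable;
- a matrix $Z\in R^{T\times\nu}$ and positive semidefinite $W_1,\dots,W_m\in R^{\nu\times\nu}$;
- a number $\mu\in(0,1/2)$ and an integer $L\ge1$.

*Lemma III.2:* In time polynomial in $L$ and the size of the data, one can construct a rational type $\mathcal Z$ problem whose matrix $Q$ has exactly $p$ positive eigenvalues and one negative eigenvalue, and which has the following properties.

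1) Let $\tilde X\in\Gamma$, and let $X$ be its leading $\nu\times\nu$ block. Then $\operatorname{rank}\tilde X\ge L\operatorname{rank}ZXZ'$ and

$$X+BB'\succeq AXA'+cc'. \tag{11}$$

Moreover, if $X$ is singular, then $W_j\bullet X\le1$ for all $j$.

2) Suppose that $X\succeq0$ satisfies

$$X+\mu BB'\succeq AXA'+cc',\qquad W_j\bullet X\le1-2\mu\quad(1\le j\le m). \tag{12}$$

Then $\Gamma$ contains a matrix of rank at most $L\operatorname{rank}ZXZ'+\nu+mp$.

*Proof:* We work in $R^\nu\oplus(R^p)^m\oplus(R^T)^L$ and extend all vectors and matrices on $R^\nu$ by zeros. Let $G_j$ be the coordinate embedding of the $j$th copy of $R^p$, and let $P_l$ be that of the $l$th copy of $R^T$. Put

$$\delta=\mu/m,\qquad K_j=((1-\delta)G_j+\delta B)G_j',\qquad Q=BB'-cc',$$

$$M(\tilde X)=\tilde X-A\tilde XA'-\sum_{j=1}^m\left[K_j\tilde XK_j'+(W_j\bullet\tilde X)G_jG_j'\right]-\sum_{l=1}^LP_lZ\tilde XZ'P_l'.$$

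The matrix $Q$ has the stated inertia.

Each $W_j$ can be written in polynomial time as a sum of matrices $ww'$ with $w$ rational. To do so, use symmetric Gaussian elimination, and write each positive pivot $a/b=ab/b^2$ as a sum of rational squares by means of the binary expansion of $ab$. Then $(W_j\bullet\tilde X)G_jG_j'$ is a sum of terms $(gw')\tilde X(gw')'$, with $g$ a column of $G_j$. Thus $M$ is of type $\mathcal Z$ with rational coefficients.

1) Compressing (2) to $R^\nu$ gives (11). Compressing it to $(R^T)^L$ shows that the corresponding block of $\tilde X$ dominates $I_L\otimes ZXZ'$, which gives the bound on the rank.

Let $X$ be singular. If $B'y=0$ for all $y\in\ker X$, then (11) gives $c'y=0$ and $A'y\in\ker X$ for all such $y$, contrary to controllability. So there is $y\in\ker X$ with $\xi:=B'y\ne0$. Since $\tilde X\succeq0$, we also have $\tilde Xy=0$.

Put $v=y+G_j\xi$. Then $K_j'v=G_j\xi$, and hence $v'K_j\tilde XK_j'v=v'\tilde Xv$. Also $v'Qv\le|\xi|^2$. Therefore

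$$0\le v'(Q+M(\tilde X))v\le(1-W_j\bullet X)|\xi|^2 .$$

2) Put $t=1-2\mu$ and $G=\sum_jG_j$, and define

$$\tilde X=X+t\Big[(1-\delta)GG'+(\delta^{-1}-1+\delta)\sum_jG_jG_j'\Big]+\sum_lP_lZXZ'P_l'.$$

This matrix is positive semidefinite and has rank at most $\nu+mp+L\operatorname{rank}ZXZ'$. Using $G_j'\tilde XG_j=(t/\delta)I$ and expanding, we find

$$\begin{aligned}Q+M(\tilde X)={}&(X+\mu BB'-AXA'-cc')+t(1-\delta)(G-B)(G-B)'\\&+\sum_j(t-W_j\bullet X)G_jG_j'+\big(1-\mu-t(1-\delta+\mu)\big)BB'.\end{aligned}$$

All four terms are positive semidefinite, by (12) and the inequality $(1-2\mu)(1+\mu)\le1-\mu$. Hence $\tilde X\in\Gamma$. □

### B. A Reduction from Vertex Cover

A vertex cover of a hypergraph is a set of vertices that meets every edge. We use the following result of Dinur, Guruswami, Khot, and Regev [6]. For every $\epsilon_0\in(0,1/2)$, it is NP-hard to distinguish whether a hypergraph on $\kappa$ vertices has a vertex cover of size at most $\epsilon_0\kappa$, or has none of size less than $(1-\epsilon_0)\kappa$. This is [6, Lemmas 4.2 and 4.3] for a sufficiently large edge size, with the vertex weights removed by duplication, as noted in the introduction of that paper.

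*Proof of Theorem III.1:* Take $p$ disjoint copies of such a hypergraph, and number their $N=p\kappa$ vertices $1,\dots,N$. Let $\tau$ be the size of a smallest vertex cover of the union. We shall choose the data of Lemma III.2 so that $\Gamma$ is nonempty and

$$L(\kappa+\tau)\le r^*\le L(\kappa+\tau)+\nu+mp. \tag{13}$$

*Step 1: A linear system.* Put $T=\kappa+N$ and $\nu=T+N$. Let $J$ be the shift on $R^T$, so that $Je_t=e_{t+1}$, with the convention that $e_t=0$ for $t>T$. Let $D=\operatorname{diag}(s_1,\dots,s_N)$ with $s_l=l/(2N)$, and let $\bar B=I_p\otimes\mathbf 1_\kappa$. Define

$$A=\begin{pmatrix}J&0\\0&D\end{pmatrix},\qquad B_0=\begin{pmatrix}0\\\bar B\end{pmatrix},\qquad c=\begin{pmatrix}e_1\\0\end{pmatrix}.$$

After a permutation of its columns, $[\bar B\ \ D\bar B\ \cdots\ D^{\kappa-1}\bar B]$ is block diagonal with nonsingular Vandermonde blocks. In particular, $(A,[B_0\ c])$ is controllable. Let $E=[I_T\ 0]$, and let $Z\in R^{T\times\nu}$ select the first $\kappa$ and the last $N$ coordinates.

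For each $x\in\{0,1\}^N$ there are unique inputs $\theta_1,\dots,\theta_\kappa\in R^p$ that steer $z_t=Dz_{t-1}+\bar B\theta_t$ from $z_0=0$ to $z_\kappa=x$. Set $\theta_t=0$ for $t>\kappa$, and define

$$u_t=\begin{pmatrix}e_t\\z_t\end{pmatrix},\qquad X^x=\sum_{t\ge1}u_tu_t'.$$

Then

$$c=u_1-B_0\theta_1,\qquad Au_{t-1}=u_t-B_0\theta_t\quad(t\ge2). \tag{14}$$

From the inverses of the Vandermonde blocks and the bound $\|D\|\le1/2$, we compute in polynomial time an integer $\Lambda$ such that $\sum_t(|u_t|^2+|\theta_t|^2)\le\Lambda$ for all $x\in\{0,1\}^N$.

*Step 2: The side constraints.* Let $\Omega$ be the nonsingular $N\times N$ matrix with entries $\Omega_{lt}=s_l^t$. Put $\alpha=1/(4NT)$, and define the linear map

$$H(X)=\begin{pmatrix}(\Lambda/\alpha) I_\kappa&0\\0&I_N\end{pmatrix}ZXE'\begin{pmatrix}(\alpha/\Lambda)I_\kappa&0\\0&\Omega^{-1}\end{pmatrix}.$$

For $X\succeq0$,

$$\operatorname{rank}H(X)\le\operatorname{rank}ZX^{1/2}=\operatorname{rank}ZXZ'. \tag{15}$$

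Since $X^xE'=[u_1\ \cdots\ u_T]$ and $z_{\kappa+t}=D^tx$,

$$H(X^x)=\begin{pmatrix}I_\kappa&0\\(\alpha/\Lambda)[z_1\ \cdots\ z_\kappa]&\operatorname{diag}x\end{pmatrix}.$$

Hence, if $x$ is the indicator vector of a vertex cover, $H=H(X^x)$ satisfies

$$\pm H_{ii'}\le\alpha\ \ (i\ne i'),\qquad H_{ii}\ge1\ \ (i\le\kappa),\qquad\sum_{l\in\mathcal E}H_{\kappa+l,\kappa+l}\ge1\ \ (\mathcal E\text{ an edge}). \tag{16}$$

Write the inequalities (16) for $H(X)$ as $\operatorname{tr}(F_jXE')\le\beta_j$, $1\le j\le m$, with rational $F_j\in R^{T\times\nu}$ and $\beta_j\in\{\alpha,-1\}$. Define

$$\eta=\frac{\alpha}{\Lambda(1+\max_j\operatorname{tr}F_jF_j')},\qquad W_j=\frac{(E+\eta F_j)'(E+\eta F_j)}{T+2\eta(\beta_j+\alpha)}.$$

The denominator of $W_j$ lies in $(0,2T]$, and

$$W_j\bullet X=\frac{\operatorname{tr}EXE'+2\eta\operatorname{tr}F_jXE'+\eta^2\operatorname{tr}F_jXF_j'}{T+2\eta(\beta_j+\alpha)}. \tag{17}$$

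Finally, put

$$\mu=\frac{\eta\alpha}{6T},\qquad\sigma=\frac{\mu}{2\kappa},\qquad B=\left\lceil\frac{2\Lambda(1+\sigma^{-1})}{\mu}\right\rceil B_0,\qquad L=\left\lceil\frac{\nu+mp}{\epsilon_0}\right\rceil .$$

All these data are computed in polynomial time, and $L$ is polynomially bounded.

*Step 3: The lower bound in (13).* Let $\tilde X\in\Gamma$ have leading block $X$. By Lemma III.2 it suffices to show that $\operatorname{rank}ZXZ'\ge\kappa+\tau$. If $X$ is nonsingular, this rank is $\kappa+N$. Suppose therefore that $X$ is singular, so that $W_j\bullet X\le1$ for all $j$.

The first $T$ diagonal entries of (11) give $1\le X_{11}\le\cdots\le X_{TT}$, and hence $\operatorname{tr}EXE'\ge T$. By (17), $\operatorname{tr}F_jXE'\le\beta_j+\alpha$. In other words, $H=H(X)$ violates each inequality in (16) by at most $\alpha$.

Let $\mathcal I=\{i:H_{ii}\ge1/(2N)\}$. This set contains $1,\dots,\kappa$. Each edge sum in (16) is at least $1/2$ and has at most $N$ terms, so $\{l\ge 1:\kappa+l\in\mathcal I\}$ is a vertex cover. Thus $\mathcal I$ has at least $\kappa+\tau$ elements. Since $2\alpha(T-1)<1/(2N)$, the principal submatrix of $H$ indexed by $\mathcal I$ is strictly diagonally dominant, and hence nonsingular. The required bound follows from (15).

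*Step 4: The upper bound in (13).* Let $x$ be the indicator vector of a smallest vertex cover. We have $\operatorname{tr}EX^xE'=T$ and $\eta\operatorname{tr}F_jX^xF_j'\le\alpha$. Hence (16) and (17) give

$$W_j\bullet X^x\le1-\frac{\eta\alpha}{2T}=1-3\mu .$$

Put $\omega_t=(1+\sigma)^{\min(t,\kappa)}$ for $t\ge0$, and $X=\sum_{t\ge1}\omega_tu_tu_t'$. Since $\omega_t\le e^{\mu/2}\le1+\mu$,

$$W_j\bullet X\le(1+\mu)(1-3\mu)\le1-2\mu .$$

By (14),

$$AXA'+cc'=\sum_{t\ge1}\omega_{t-1}(u_t-B_0\theta_t)(u_t-B_0\theta_t)'.$$

The terms with $t>\kappa$ equal $\omega_tu_tu_t'$. To the others we apply the inequality $(u-v)(u-v)'\preceq(1+\sigma)uu'+(1+\sigma^{-1})vv'$. This yields

$$AXA'+cc'\preceq X+2\Lambda(1+\sigma^{-1})B_0B_0'\preceq X+\mu BB'.$$

Thus $X$ satisfies (12).

For $t>\kappa$, the vector $Zu_t$ consists of $\kappa$ zeros followed by $D^{t-\kappa}x$, so all these vectors lie in one coordinate subspace of dimension $\tau$. Hence $\operatorname{rank}ZXZ'\le\kappa+\tau$. Lemma III.2 now shows that $\Gamma$ is nonempty and that the upper bound in (13) holds.

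*Step 5: The gap.* Let $r=\lfloor L\kappa(1+(p+1)\epsilon_0)\rfloor$. If $\tau\le\epsilon_0p\kappa$, then (13) gives $r^*\le r$. If $\tau\ge(1-\epsilon_0)p\kappa$, it gives

$$r^*\ge\frac{p+1-p\epsilon_0}{1+(p+1)\epsilon_0}\,r .$$

For sufficiently small $\epsilon_0$, the right side is at least $(p+1-\epsilon)r$. □

## IV. Minimal-Order Functional Observer Problem

Consider the system

$$\dot x=Ax,\qquad y=Cx\in R^\ell,\qquad z=Lx,$$

and suppose that $z$ is to be estimated from $y$ by an observer

$$\dot\xi=F\xi+Gy,\qquad\hat z=H\xi+Jy .$$

The order of the observer is the dimension of $\xi$. We call the observer *$\gamma$-admissible* if $F$ is Hurwitz and there are matrices $T$ and $P\succeq0$ such that

$$TA=FT+GC,\qquad L=HT+JC, \tag{18}$$

$$2\xi'P(F\xi+Gy)+|H\xi+Jy|^2\le\gamma^2|y|^2\quad\text{for all }\xi,y. \tag{19}$$

The equations (18) ensure that $\hat z-z\to0$. The bounded real inequality (19) certifies that the $H^\infty$ gain from measurement noise to $\hat z$ is at most $\gamma$. For observers with freely assignable poles and no bound on the gain, the minimal order is determined in [7]. With the bound, we are led to the MIN-RANK problem with

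$$Q=\gamma^2C'C-L'L,\qquad M(X)=-A'X-XA. \tag{20}$$

Here $Q$ is in general indefinite, and $p\le\ell$.

*Theorem IV.1:* Suppose that a $\gamma$-admissible observer exists. Then the least order of such an observer is the minimal rank $r^*$ for the data (20). At most $\ell+1$ SDPs yield a $\gamma$-admissible observer of order at most $(\ell+1)r^*$.

*Proof:* Given an admissible observer, put $\xi=Tx$ and $y=Cx$ in (19). By (18), $T'PT\in\Gamma$, and the rank of this matrix is at most the order. In view of Theorem II.5, it remains to construct from any $X\in\Gamma$ an admissible observer of order at most $\operatorname{rank}X$.

Write $X=T'T$ with $T$ of full row rank. Given $(\xi,y)$, let $x$ be the vector of least norm among the minimizers of $|y-Cx|$ subject to $Tx=\xi$. Then $C'(y-Cx)=T'\lambda$ for a unique $\lambda$, and both $x$ and $\lambda$ depend linearly on $(\xi,y)$. Define $F,G,H,J$ by

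$$F\xi+Gy=TAx+\gamma^2\lambda,\qquad H\xi+Jy=Lx .$$

Since $X\in\Gamma$, the left side of (19) with $P=I$ is at most

$$\gamma^2|Cx|^2+2\gamma^2(Cx)'(y-Cx)=\gamma^2\big(|y|^2-|y-Cx|^2\big),$$

so (19) holds.

If $(\xi,y)=(Tx_0,Cx_0)$, then $\lambda=0$, and $v=x-x_0$ satisfies $Tv=0$ and $Cv=0$. Hence $0\le v'(Q+M(X))v=-|Lv|^2$. It follows that $Lv=0$ and $(Q+M(X))v=0$, and the latter equation gives $TAv=0$. This proves (18).

Finally, let the columns of $O$ be an orthonormal basis of the orthogonal complement of the unobservable subspace of $(H,F)$. Then $H=HOO'$ and $O'F=O'FOO'$. Replacing $(F,G,H,T)$ by $(O'FO,\,O'G,\,HO,\,O'T)$ therefore preserves (18), as well as (19) with $P=I$. The new pair $(H,F)$ is observable and satisfies $F+F'+H'H\preceq0$, so $F$ is Hurwitz. □

The factor $\ell+1$ depends neither on the dimension of the state nor on the number of estimated functionals.

## V. Concluding Remarks

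When the constant term of a type $\mathcal Z$ inequality is indefinite, the feasible set need not have a least element. Nevertheless, its minimal elements of rank $r^*$ are all supported on one computable subspace of dimension at most $(p+1)r^*$. This leads to a semidefinite programming procedure with factor $p+1$, and for each fixed $p\ge1$ a smaller constant factor is NP-hard to attain. The exact result of [13] is the case $p=0$.

The reduction in Section III uses a growing number of matrices $M_i$. It therefore does not settle the best factor for a single Stein or Lyapunov inequality, or for the observer problem of Section IV.
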